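# Minimax Rates and Saturation for Plug-in Estimators of M-Regression Curves

Claude

*Autonomous unpublished manuscript*

One estimate of the conditional distribution of $Y$ given $X$ yields an estimate of the regression curve of every monotone score function $\psi$. We determine the best $L_q$ rate that can be guaranteed in this way for all bounded $\psi$ whose curve is $p$-smooth and well identified. The response is bounded, and the design is random on $[0,1]^d$ with density bounded below. The rate is found for all $p$, $d$ and $1\le q\le\infty$, up to logarithmic factors when $3\le q<\infty$. In the uniform norm it saturates at $p=1$: even for affine curves it is $(\log n/n)^{1/(d+2)}$, and regressograms with a fixed bandwidth cannot be improved in order. A pointwise lower bound of order $n^{-1/(d+2)}$ already holds for $d+2$ fixed score functions.

*Key words and phrases.* Regression, robust smoothing, conditional distribution, plug-in estimators, optimal rates.

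## 1. Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$ on $I\times[0,1]$, where $I=[0,1]^d$. Write $F_x$ for the law of $Y$ given $X=x$, $F(y\mid x)$ for its distribution function, and $E_x$ for its expectation. A nondecreasing function $\psi$ defines a regression curve $m(x)=m_\psi(x)$, namely the point where

$$t\mapsto E_x\psi(Y-t)\tag{1.1}$$

changes sign. Means, quantiles and Huber's location functionals arise in this way. Härdle and Luckhaus (1984) estimate $m_\psi(x)$ by solving

$$\sum_{i=1}^n\alpha_i(x)\psi(Y_i-t)=0.\tag{1.2}$$

Their theory has two attractive features. The weights do not involve $\psi$, so one fit serves all score functions. Also, only the curve $m_\psi$ has to be smooth, and $F_x$ may otherwise vary irregularly with $x$. For $d=1$, bounded $\psi$ and a Lipschitz curve they obtain the uniform rate $(\log n/n)^{1/3}$. This settles the case $p=d=1$ of Question 4 of Stone (1982), who asked whether his optimal exponent $p/(2p+d)$ can be attained for the conditional median.

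Later work usually gives up one of the two features. Local polynomial fits reach higher smoothness, but are carried out separately for each $\psi$ (Chaudhuri, 1991; Kong, Linton and Xia, 2010). Estimators of $F_x$ serve many functionals, but are analysed under smoothness of $x\mapsto F_x$ (Härdle, Janssen and Serfling, 1988; Hall, Wolff and Yao, 1999). We ask what is possible when both features are kept.

For a law $G$ on $[0,1]$ write $Gf=\int f\,dG$ and

$$T_\psi(G)=\sup\{t\in[0,1]:G\psi(\cdot-t)>0\},\qquad\sup\emptyset=0.$$

A *plug-in estimator* is a family $\hat m_\psi(x)=T_\psi(\hat F_x)$, where $\hat F_x$ is any data-dependent law on $[0,1]$ that does not depend on $\psi$. Such a family is *coherent*, by which we mean that

$$\min_j\hat m_{\psi_j}(x)\le\hat m_{\psi}(x)\le\max_j\hat m_{\psi_j}(x)\tag{1.3}$$

whenever $\psi$ is a convex combination of $\psi_1,\dots,\psi_k$. The true curves satisfy the same relation.

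Under the assumptions of Section 2, we show that the optimal exponent of plug-in estimators in $L_q$, in the worst case over $\psi$ and $P$, is

$$\rho=\min\Big\{\frac p{2p+d},\ \beta\Big\},\qquad
\beta=\begin{cases}1/3,&1\le q\le3,\\ 1/q,&3\le q\le d,\\ \dfrac{q-1}{(d+2)q-3d},&\max(3,d)\le q<\infty,\\ 1/(d+2),&q=\infty.\end{cases}\tag{1.4}$$

Estimators built separately for each $\psi$ attain Stone's exponent in the same model (Lemma 2), so the term $\beta$ is due entirely to plugging in. In particular, no choice of nonnegative weights common to all $\psi$ extends the uniform result of Härdle and Luckhaus beyond $p=1$.

**Example 1.** Any nonnegative weights in (1.2) that sum to one define a plug-in estimator. They may depend on all the data, as in the forests of Meinshausen (2006). A posterior predictive law or a fitted conditional generative model on $[0,1]$ defines one as well.

**Example 2.** Higher order kernels give signed weights. If, for each $\psi$, the sum in (1.2) is positive to the left of the estimate and nonpositive to its right, then (1.3) still holds. Our pointwise and uniform lower bounds use only (1.3), so they cover this case.

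**Example 3.** Let $d=1$, and consider least squares, Huber's score with cutoff below $1/2$, and the average of the two. If one of these curves is a straight line, it can be estimated with any exponent below $1/2$. By Theorem 1, no estimate of $F_x$ guarantees a rate better than $n^{-1/3}$ in all three problems.

**Example 4.** For affine curves in dimension $10$, the exponent (1.4) is $1/3$ in $L_2$, $1/5$ in $L_5$ and $1/12$ in the uniform norm.

Limits of the plug-in principle have been studied in other settings. Bickel and Ritov (2003) ask when a rate optimal density estimator also gives root-$n$ estimates of many functionals. Han (2021) finds a barrier at accuracy $n^{-1/3}$ for symmetric properties of discrete distributions. His device of attaching a different loss to each hypothesis is also used here.

In learning theory, a predictor that serves many losses is called an omnipredictor (Gopalan et al., 2022, 2024). Liu, Luo and Ratliff (2026) obtain optimal fast rates for mixable proper losses. The preprint arXiv:2612.32399 proves multiclass lower bounds by forcing the predictor to learn the conditional law. Our results for $q<3$ are close in spirit to this work, and our upper bounds for finite $q$ use the defensive forecasting method of Chernov and Vovk (2009). The main new phenomenon is the dependence of $\beta$ on $d$ for large $q$. It occurs at known smoothness, for parametric curves and, in the uniform norm, for finitely many score functions.

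## 2. Results

Fix $0<a\le1$ and $0<c_0\le1/16$. The assumptions are as follows.

**(A1)** $\psi$ belongs to the class $\Psi$ of nondecreasing functions $\mathbb R\to[-1,1]$.

**(A2)** $X$ has a density on $I$ that is bounded below by $a$.

**(A3)** For all $x\in I$ and $0<s\le1$,
$$E_x\psi(Y-m(x)+s)\ge c_0s,\qquad E_x\psi(Y-m(x)-s)\le-c_0s.$$

**(A4,$p$)** $m$ belongs to the following class $\mathcal H_p$ of functions $I\to[0,1]$. With $k=\lceil p\rceil-1$, the partial derivatives of order at most $k$ are bounded by 1, and each derivative $Dm$ of order $k$ satisfies $|Dm(x)-Dm(x')|\le\sum_j|x_j-x_j'|^{p-k}$.

**(A4,$\infty$)** $m$ belongs to the class $\mathcal H_\infty$ of affine functions $I\to[0,1]$.

Assumption (A3) is the identification condition of Härdle and Luckhaus. We state it as a change of sign, so that it also covers quantiles located at atoms. The classes $\mathcal H_p$ decrease as $p$ increases in $(0,\infty]$. For $p=\infty$ we read $p/(2p+d)$ as $1/2$.

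Let $\mathcal P(\psi,p)$ be the set of laws satisfying (A2), (A3) and (A4,$p$). The risk of a family of $[0,1]$-valued estimators is

$$R(p,q)=\sup_{\psi\in\Psi}\ \sup_{P\in\mathcal P(\psi,p)}E\|\hat m_\psi-m_\psi\|_q ,$$

where $\|\cdot\|_q$ refers to Lebesgue measure and $\|\cdot\|_\infty$ is the supremum over $I$. Throughout, $n$ is large. Positive constants $c,C$ may depend on $a,c_0,d,p,q$ and other fixed parameters, but not on $n$ or on the estimator.

The first theorem shows that the obstruction needs no unusual score functions.

**Theorem 1.** *Let $2\le k\le d+1$. Let $\psi_1,\dots,\psi_k\in\Psi$ be odd, absolutely continuous, and linearly independent on $[-\frac12,\frac12]$, and let $\psi_0$ be their average. Suppose $c_0$ is small enough, depending on these functions. Then for every $z\in I$ and all estimators with $\hat m_0\ge\min_{1\le j\le k}\hat m_j$,*

$$\max_{0\le j\le k}\ \sup_{P\in\mathcal P(\psi_j,\infty)}E|\hat m_j-m_{\psi_j}(z)|\ge c\,n^{-1/(k+1)}.$$

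For integer $1/h$, divide $I$ into cubes of side $h$. The *regressogram* takes for $\hat F_x$ the empirical law of the responses in the cube containing $x$, or any law if that cube is empty. It is of the form (1.2). Denote its risk by $R_h(p,q)$.

**Theorem 2.** *Let $\{\hat m_\psi\}$ be any coherent family.*

(i) *We have $R(\infty,\infty)\ge c(\log n/n)^{1/(d+2)}$. More generally, let $\alpha\ge1$. Admit only laws whose conditional densities lie in $[\frac12,\frac32]$ and for which $F(y\mid x)$ has Hölder norm of order $\alpha$ in $(x,y)$ at most a suitable constant $C(d,\alpha)$. The risk is then still at least $c(\log n/n)^{\alpha/(2\alpha+d)}$.*

(ii) *There is a bandwidth $h$, not depending on $p$, such that*
$$R_h(p,\infty)\le C_p\,R(p,\infty)\qquad\text{for all }0<p\le\infty.$$

By (i), a coherent family cannot beat Stone's rate for the smoothness $\alpha\ge1$ of the whole conditional law, however smooth the target curve is. By (ii), the fixed bandwidth estimators (1.2) form a complete class for uniform rates.

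**Theorem 3.** *Let $0<p\le\infty$, let $R^*(p,q)$ be the infimum of $R(p,q)$ over all plug-in estimators, and let $\rho$ be given by* (1.4). *Then*

$$\begin{aligned}
&R^*(p,q)\asymp n^{-\rho}&&\text{if }1\le q<3,\\
&c\,n^{-\rho}(\log n)^{-4}\le R^*(p,q)\le Cn^{-\rho}(\log n)^{1/2}&&\text{if }3\le q<\infty,\\
&R^*(p,\infty)\asymp(\log n/n)^{\rho}.
\end{aligned}$$

Thus plug-in estimators attain Stone's exponent if and only if $p\le d\beta/(1-2\beta)$. This threshold falls from $d$ for $q\le3$ to $1$ for $q=\infty$.

**Remark.** In Theorems 2 and 3 the unfavourable $\psi$ may depend on $n$. For finite $q$ the unfavourable laws have atoms, and for $3<q<\infty$ we also use discontinuous $\psi$. We do not claim the exponents for finite $q$ under the extra assumption of bounded conditional densities. The estimators constructed for finite $q$ are not computationally efficient.

## 3. Proofs

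The idea behind Theorems 1 and 2 is geometric. Take $d+1$ affine curves that meet above a single point $z$, at height $\frac12+\varepsilon$. Coherence forces the curve of the averaged score through the same point. At distances greater than $C\varepsilon$ from $z$, however, that curve can be identically $\frac12$. To decide which curves are really affine one must detect a change of size $\varepsilon$ on a set of volume $\varepsilon^d$, and this requires $n\varepsilon^{d+2}\gtrsim1$.

The lemmas are proved in the Appendix. In all lower bounds $X$ is uniform and $\kappa>0$ is a small constant. We fix a smooth function $U:\mathbb R\to[0,1]$ with $U=1$ on $[-1,1]$, $U=0$ outside $(-2,2)$ and $|U'|\le2$. We also put

$$\sigma_h=\Big(\frac{\log(e/h)}{nh^d}\Big)^{1/2},\qquad0<h\le1.$$

**Proof of Theorem 1.** Integrals are over $[-\frac12,\frac12]$. Put $s_j=\int\psi_j'>0$, $S=\sum_j s_j$ and

$$D_j(t,u)=\frac{\psi_j(u)-\psi_j(u-t)}{s_jt},\qquad D_j(0,u)=\frac{\psi_j'(u)}{s_j}.$$

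The map $t\mapsto D_j(t,\cdot)$ is continuous in $L_1$. For $t\in\mathbb R^k$ and $\eta\in\mathbb R^{k-1}$ consider the $2k$ linear equations

$$\begin{gathered}\int f=1,\qquad\int\psi_j(u-t_j)f(u)\,du=0\quad(1\le j\le k),\\ \int[D_j(t_j,u)-(1+\eta_j)D_k(t_k,u)]f(u)\,du=0\quad(1\le j<k).\end{gathered}$$

At $t=0$, $\eta=0$ they are solved by $f=1$, and the $2k$ functions multiplying $f$ are linearly independent. Indeed, the $\psi_j$ are odd and independent, while the functions $\psi_j'/s_j-\psi_k'/s_k$ are even, independent and have integral zero.

The system is therefore nonsingular on some $2k$-dimensional space of bounded functions. Adding an element of this space to 1 gives solutions $f_{t,\eta}$ with values in $[\frac34,\frac54]$, continuous in $(t,\eta)$, whenever the Euclidean norms $|t|,|\eta|$ are at most some $\delta>0$. The equations imply

$$k\int\psi_0f_{t,\eta}=\Big(\sum_{j\le k}s_jt_j+\sum_{j<k}s_jt_j\eta_j\Big)\int D_k(t_k,\cdot)f_{t,\eta}.\tag{3.1}$$

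Let $\varepsilon=\kappa n^{-1/(k+1)}$. With a constant $\gamma>0$ so small that $|t(x)|\le\delta$, set

$$t_j(x)=\varepsilon+\frac{\gamma(x_j-z_j)}{s_j}\quad(j<k),\qquad t_k(x)=\varepsilon-\frac\gamma{s_k}\sum_{j<k}(x_j-z_j).$$

Then $\sum_j s_jt_j=S\varepsilon$. Let $\tau(x)=(s_jt_j(x))_{j<k}$ and $B=\{x:|\tau(x)|<S\varepsilon/\delta\}$. The volume of $B$ is $O(\varepsilon^{k-1})$. Put $\eta=-S\varepsilon\tau/|\tau|^2$ outside $B$ and $\eta=0$ on $B$, and write $f_x=f_{t(x),\eta(x)}$. By (3.1), the function $b(x)=\int\psi_0f_x$ vanishes outside $B$ and is $O(\varepsilon)$ on $B$.

Let $Y-\frac12$ have conditional density $f_x$ under $P_1$, and $f_x-b(x)\psi_0/\int\psi_0^2$ under $P_0$. Both densities are at least $\frac12$. Under $P_1$ we have $m_{\psi_j}=\frac12+t_j$ for $1\le j\le k$. Under $P_0$ we have $m_{\psi_0}=\frac12$.

To check (A3), note that the derivative of $v\mapsto-E_x\psi_j(Y-\frac12-v)$ is at least $\frac12[\psi_j(\frac12-v)-\psi_j(-\frac12-v)]$. This is nonnegative, and bounded away from zero for $|v|\le2\delta$ if $\delta$ is small. Hence (A3) holds for small $c_0$.

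We have $\chi^2(P_1,P_0)=O(\varepsilon^{k+1})$, so Lemma 5(a) applies with $K=1$ when $\kappa$ is small. Let $R$ be the risk in the theorem. By Markov's inequality and $\hat m_0\ge\min_j\hat m_j$, the event $\{\hat m_0\ge\frac12+\frac\varepsilon2\}$ has probability at least $1-2kR/\varepsilon$ under $P_1$. Under $P_0$ it has probability at most $2R/\varepsilon$. Therefore $2(k+1)R/\varepsilon\ge\frac12$. ∎

**Proof of Theorem 2.** We use the shifted quantile scores $\psi_{\tau,y}(u)=\tau-1(u\le y-\frac12)$, for which

$$E_x\psi_{\tau,y}(Y-\tfrac12-t)=\tau-F(y+t\mid x).$$

All conditional densities below lie in $[\frac12,\frac32]$ when $\kappa$ is small, and at each root $t$ the points $y+t$ lie in $[\frac14,\frac34]$. So (A3) holds with constant $1/8$ for these scores and for the convex combinations we use.

(i) Put $J=d+1$, $b=1/(8(d+2))$, $\gamma=b/(16d)$ and $y_j=\frac14+4jb$ for $1\le j\le J$. Let

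$$h=(\log n/n)^{1/(2\alpha+d)},\qquad\varepsilon=\kappa h^\alpha\le\gamma h.$$

Let $\ell_j(x)=\gamma x_j$ for $j\le d$ and $\ell_J=-\sum_{j\le d}\ell_j$. With $V(t)=U((t-\frac12)/(3h))$, define

$$\phi_1(x)=\prod_{i=2}^dV(x_i),\qquad\phi_j(x)=(1-V(x_j))\prod_{i=j+1}^dV(x_i)\quad(2\le j\le d),\qquad\phi_J=0.$$

These functions sum to one. Define $P_0$ by

$$F_0(y\mid x)=y-\sum_{j=1}^J(\ell_j(x)+\varepsilon)\,U\Big(\frac{y-y_j}b\Big)+J\varepsilon\sum_{j=1}^J\phi_j(x)\,U\Big(\frac{y-y_j}{\gamma h}\Big).$$

Since $\sum_jF_0(y_j\mid x)=\sum_jy_j$, the score $\psi_0=J^{-1}\sum_j\psi_{y_j,y_j}$ has the constant curve $\frac12$ under $P_0$.

Let $z=(\zeta,\frac12,\dots,\frac12)$ with $\zeta\in[0,1]\cap6h\mathbb Z$. There are $K\ge1/(6h)$ such points. Put $\tau_j=y_j-\ell_j(z)$ and $t_j(x)=\ell_j(x-z)+\varepsilon$. The scores $\psi_{\tau_j,y_j}$ have average $\psi_0$, and

$$F_0(y_j+t_j(x)\mid x)=\tau_j+D_j(x),\qquad D_j(x)=J\varepsilon\,\phi_j(x)\,U\Big(\frac{t_j(x)}{\gamma h}\Big).$$

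For $j\le d$ the last factor vanishes unless $|x_j-z_j|<3h$. Hence $D_j=0$ for all $j\ge2$. Also, $D_1$ vanishes outside the box where $|x_1-\zeta|<3h$ and $|x_i-\frac12|<6h$ for $i\ge2$. These boxes are disjoint for different $z$. Define $P_z$ by

$$F_z(y\mid x)=F_0(y\mid x)-D_1(x)\,U((y-y_1)/b).$$

Under $P_z$, each $\psi_{\tau_j,y_j}$ has the affine curve $\frac12+t_j$, whose value at $z$ is $\frac12+\varepsilon$.

Apart from a fixed smooth function, $F_0$ and $F_z$ consist of terms whose derivatives of order $i$ are $O(h^{\alpha-i})$. Their Hölder norms of order $\alpha$ are therefore bounded. Moreover $n\chi^2(P_z,P_0)\le Cn\varepsilon^2h^d=C\kappa^2\log n$, which is at most $\log(1+K)$ for small $\kappa$.

Let $R$ be the risk over the admitted laws. By (1.3), the event $\{\|\hat m_{\psi_0}-\frac12\|_\infty\ge\varepsilon/2\}$ has probability at least $1-2JR/\varepsilon$ under every $P_z$. Under $P_0$ it has probability at most $2R/\varepsilon$. Lemma 5(a) gives $R\ge\varepsilon/(4J+4)$. The first assertion is the case $\alpha=1$.

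(ii) We first prove that, for $p\le1$ and $0<h\le1$ with $\sigma_h\le h^p$,

$$\frac{R(\infty,\infty)}{\sigma_h}+\frac{R(p,\infty)}{h^p}\ge c_p.\tag{3.2}$$

Take $K=\lfloor h^{-p}\rfloor$ disjoint open cubes of side $h$ in $I$, with centres $z_1,\dots,z_K$, and let $g_k(x)=(1-2|x-z_k|_\infty/h)_+$. Put

$$A=\kappa h^p,\quad\theta=\sigma_h/h^p\le1,\quad w=1/(32K),\quad y_0=\tfrac38,\quad y_k=\tfrac12+4kw\ \ (k\ge1).$$

For small $\kappa$ we have $A\le w/4$. Define $P_0$ and $P_k$ by

$$F_0(y\mid x)=y-A\sum_{k=1}^Kg_k(x)U\Big(\frac{y-y_k}w\Big),\qquad F_k(y\mid x)=F_0(y\mid x)+\theta Ag_k(x)U(32(y-y_0)).$$

Then $n\chi^2(P_k,P_0)\le C\kappa^2\log(e/h)\le\log(1+K)$ if $\kappa$ is small, depending on $p$.

Let $\psi_0=\psi_{y_0+\theta A/2,\,y_0}$, $\psi_k=\psi_{y_k-A/2,\,y_k}$ and $\bar\psi_k=(\psi_0+\theta\psi_k)/(1+\theta)$. Under $P_k$, the curve of $\psi_k$ is $\frac12+A(g_k-\frac12)\in\mathcal H_p$ and the curve of $\bar\psi_k$ is $\frac12$. Thus, with probability at least $1-4R(p,\infty)/A-4R(\infty,\infty)/(\theta A)$,

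$$\hat m_{\bar\psi_k}(z_k)<\tfrac12+\tfrac14\theta A\le\tfrac12+\tfrac14A<\hat m_{\psi_k}(z_k).$$

By (1.3) this implies $\inf_x\hat m_{\psi_0}(x)<\frac12+\frac14\theta A$. Under $P_0$ the curve of $\psi_0$ is the constant $\frac12+\frac12\theta A$, so the last event has probability at most $4R(\infty,\infty)/(\theta A)$. Since $\theta A=\kappa\sigma_h$, Lemma 5(a) yields (3.2).

By (i) we can define $h_*\in(0,1]$ by $\sigma_{h_*}=R(\infty,\infty)$. Then $\sigma_{h_*}\le R(p,\infty)$ for all $p$. For $0<\delta\le1$,

$$\delta^{-d/2}\sigma_h\le\sigma_{\delta h}\le\delta^{-d/2}(\log(e/\delta))^{1/2}\sigma_h.\tag{3.3}$$

We claim that $h_*^{p\wedge1}\le C_pR(p,\infty)$.

For $p\le1$ take $h=\delta h_*$, with a constant $\delta$ so small that $\sigma_{h_*}/\sigma_h\le c_p/2$. If $\sigma_h\le h^p$, the claim follows from (3.2). Otherwise $h^p<\sigma_h\le C\sigma_{h_*}$, and it follows again.

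For $p>1$ put $h_0=(\log n/n)^{1/(d+2)}$. By (i), $\sigma_{h_*}\ge ch_0\ge c\sigma_{h_0}$. Hence $h_*\le Ch_0\le C'\sigma_{h_*}$ by (3.3), which proves the claim.

Lemma 1 with bandwidth $1/\lceil1/h_*\rceil$ completes the proof. ∎

**Proof of Theorem 3.** *The uniform norm.* The upper bound follows from Lemma 1. For $p\ge1$ the lower bound is Theorem 2(i). For $p<1$ it is (3.2) with $h=(\log n/n)^{1/(2p+d)}$.

*Upper bounds for finite $q$.* Since $\beta\le\frac13$ and the classes are nested, we may assume $p\le d$. Let $\mathcal E=|\hat m_\psi(X)-m(X)|$ be the error at an independent design point. By (A2), $E\|\hat m_\psi-m\|_q\le(E\mathcal E^q/a)^{1/q}$.

Suppose $q<3$. The class $\mathcal H_p$ has an $s$-net in the uniform norm with at most $\exp(Cs^{-d/p})$ elements (Kolmogorov and Tikhomirov, 1961). Apply Lemma 4 with these nets as lists, with $\xi=X$, and with $\mathcal Q(\xi)$ the set of all laws on the grid. It gives $P(\mathcal E>t)\le Cn^{-1}t^{-2-d/p}$ for $t\ge C/n$. Since $q<2+d/p$, integration gives $E\mathcal E^q\le Cn^{-qp/(2p+d)}$.

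Suppose $3\le q<\infty$. As $\beta\ge1/(d+2)$, the case $p\le1$ follows from the uniform bound. Let $1<p\le d$. We may assume that two independent samples of size $n$ are available. Divide $I$ into cubes of side $w=1/\lceil n^\beta\rceil$, and let $\xi(x)$ be the centre of the cube containing $x$. Put

$$\varepsilon=\min\{1,\ C_1(\log n/(nw^d))^{1/2}\},\qquad s_0=w+C_1(\log n/n)^{p/(2p+d)},$$

with $C_1$ large. Note that $1/n\le w\le\varepsilon$.

The first sample has two uses. Let $G_\xi$ be the law of $Z=\lceil nY\rceil/n$ given $\xi$. Let $\mathcal Q(\xi)$ consist of the laws on the grid within Kolmogorov distance $\varepsilon$ of the empirical version of $G_\xi$, chosen arbitrarily in empty cubes. With probability at least $1-1/n$ we have $G_\xi\in\mathcal Q(\xi)$ for all $\xi$. This is trivial if $\varepsilon=1$. Otherwise apply (4.1) to $\frac12[\pm(1(Z\le y)-G_\xi[0,y])-\varepsilon]$, and sum over cubes and grid points $y$.

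Next, for dyadic $s\in[s_0,1]$ and each $\varphi$ in the set $\Phi_s$ of Lemma 4, compute the estimator $\tilde m$ of Lemma 2 with $r=2s/c_0$. Let the list $\mathcal G(s,\varphi)$ consist of the single function $\tilde m(\xi(\cdot))$. By (A3) and (4.2), the rounded score $\varphi=\psi_s$ satisfies the hypothesis of Lemma 2 when $r\le1$. When $r>1$, any $[0,1]$-valued function will do. So with probability $1-O(1/n)$, for every such $s$, the member of $\mathcal G(s,\psi_s)$ is uniformly within $Ds$ of $m$, for a constant $D$.

Condition on these two events, whose failure adds $O(1/n)$ to the risk. Lemma 4, applied to the second sample, gives

$$P(\mathcal E>t)\le C/(nt^3)\qquad(t\ge Cs_0).$$

The laws $\hat F_\xi$ and $G_\xi$ are within Kolmogorov distance $2\varepsilon$, so their integrals of $\psi(\cdot-t)$ differ by at most $4\varepsilon$. Also, $m$ varies by at most $dw$ on a cube. Thus (A3) gives $\mathcal E\le dw+1/n+5\varepsilon/c_0\le C\varepsilon$. Therefore

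$$E\mathcal E^q\le Cs_0^q+C\varepsilon^{q-3}/n,$$

with $\varepsilon^{q-3}$ replaced by $\log n$ when $q=3$. If $q\le d$, use $\varepsilon\le1$. If $q\ge d$, use $\varepsilon\le C(\log n)^{1/2}n^{-(1-d\beta)/2}$ and the identity

$$\frac1q+\frac{1-d\beta}2\Big(1-\frac3q\Big)=\beta.\tag{3.4}$$

In both cases the stated bound follows.

*Lower bounds for finite $q$.* For $p<\infty$, Stone's bound $cn^{-p/(2p+d)}$ is obtained as usual. Take $\psi(u)=u/4$ on $[-2,2]$, and take $Y$ to be Bernoulli with mean

$$\tfrac12+\kappa w^p\sum_B\omega_B\prod_{j}U(4(x_j-z_{B,j})/w),\qquad\omega_B=\pm1.$$

Here $B$ runs over the cubes of side $w=1/\lceil n^{1/(2p+d)}\rceil$, with centres $z_B$. Lemma 5(b) gives the bound in $L_1$, hence in $L_q$.

It remains to bound $R=R(\infty,q)\le R(p,q)$ from below. We use the laws $P_u$ and the estimators $\hat u_i$ of Lemma 6.

First let $N=d+1$ and $w=1/\lceil n^{1/3}\rceil$. Let $u_N(x)=\omega_i\operatorname{dist}(x_1,w\mathbb Z)$ when $x_1$ lies in the $i$th interval of length $w$, with $\omega_i=\pm1$. This is a 1-Lipschitz function of $x_1$, so Lemma 6(a) gives $E\|\hat u_N-u_N\|_1\le CR$ for all $\omega$. By (4.3) and Lemma 5(b), $R\ge cn^{-1/3}$. This settles $q\le3$.

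Now let $q>3$. Choose $\varepsilon=2^{-l-1}$ and $w=2^{-k}$, with integers $0\le l<k=O(\log n)$, such that $n\varepsilon^2w^d\le1$. Divide $I$ into cubes $B$ of side $w$. The *core* of a cube is the concentric cube of side $w/2$. Let $r_i(t)=\pm1$ according to the $i$th binary digit of $t$. Take $N=d+dk+1$, and let $u$ consist of the coordinates $x_1,\dots,x_d$, the functions

$$u_{ji}(x)=\varepsilon\,r_i(x_j)\min\{1,4\operatorname{dist}(x_j/w,\mathbb Z)\}\qquad(j\le d,\ i\le k),$$

and the function $u_N$ that equals $\varepsilon\omega_B/2$ on $B$, where $\omega_B=\pm1$. The $u_{ji}$ encode the address of a cube, and $u_N$ carries the unknown signs. Since $wu_{ji}/(4\varepsilon)$ is a 1-Lipschitz function of $x_j$, Lemma 6(a) gives

$$E\|\hat u_{ji}-u_{ji}\|_1\le CN^3R\,\varepsilon/w.\tag{3.5}$$

Group together the cubes whose addresses agree except in the first $l$ digits of $x_1$. A group $\Gamma$ is specified by the signs $a_{ji}$ of the other $M=dk-l$ digits, and has volume $2^{-M}=w^d/(2\varepsilon)$. Put $H=\sum a_{ji}u_{ji}-M\varepsilon$, the sum being over these $M$ digits. Then $H=0$ on the cores in $\Gamma$, $H\le0$ on $\Gamma$, and $H\le-\varepsilon$ outside $\Gamma$.

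The projections of the cubes of $\Gamma$ on the first axis are at least $2\varepsilon-w\ge\varepsilon$ apart. So there is a 1-Lipschitz function $\theta_0$ with $|\theta_0|\le\varepsilon/2$ and $\theta_0(x_1)=u_N(x)$ on $\Gamma$. It follows that

$$H(x)\pm(u_N(x)-\theta_0(x_1))\le0\qquad\text{for all }x\in I.$$

Let $\hat H$ be $H$ with $\hat u$ in place of $u$. Lemma 6(b), used with both signs, shows that $W=(\hat H+|\hat u_N-\theta_0|)_+$ satisfies $E\|W\|_q\le CN^3R$. On the cores in $\Gamma$,

$$|\hat u_N-u_N|\le W+\sum_{j,i}|\hat u_{ji}-u_{ji}|.$$

By Hölder's inequality, $\int_\Gamma W\le2^{-M(1-1/q)}\|W\|_q$. Summing over the $2^M$ groups and using (3.5), we obtain for every $\omega$

$$E\int_{\text{cores}}|\hat u_N-u_N|\le CN^4R\,(2^{M/q}+\varepsilon/w).$$

By (4.3) and Lemma 5(b), the left side is at least $c\varepsilon$ for some $\omega$. Hence

$$R\ge c(\log n)^{-4}\min\{w,\ \varepsilon^{1-1/q}w^{d/q}\}.$$

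For $q\le d$ take $\varepsilon=\frac12$ and $w\asymp n^{-1/d}$. The minimum then has order $n^{-1/q}$. For $q\ge d$ we have $1/(d+2)\le\beta\le1/d$, so we may take $w\asymp n^{-\beta}$ and $\varepsilon\asymp n^{-(1-d\beta)/2}$. Then $\varepsilon^{1-1/q}w^{d/q}\asymp n^{-1/q}\varepsilon^{1-3/q}\asymp n^{-\beta}$ by (3.4). ∎

## Appendix

Lemmas 1–4 give the upper bounds, and Lemmas 5 and 6 the lower bounds. We begin with an inequality. Let $B$ be a cube of side $h$, and let $V=V(X,Y)$ satisfy $|V|\le1$ and $E(V\mid X\in B)\le-b<0$. Hoeffding's lemma gives $E(e^{bV}\mid X\in B)\le e^{-b^2/2}\le1-b^2/4$. Hence, by (A2),

$$P\Big\{\sum_{X_i\in B}V(X_i,Y_i)\ge0\Big\}\le\exp(-anh^db^2/4).\tag{4.1}$$

The first lemma is the monotonicity argument of Härdle and Luckhaus, applied to cubes.

**Lemma 1.** *For $0<p\le\infty$, $R_h(p,\infty)\le C(h^{p\wedge1}+\sigma_h)$.*

**Proof.** Let $0<r\le1$. By (A3) and (4.1), outside an event of probability $2h^{-d}\exp(-ac_0^2nh^dr^2/4)$, every cube $B$ satisfies

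$$\sum_{X_i\in B}\psi(Y_i-m(X_i)-r)<0<\sum_{X_i\in B}\psi(Y_i-m(X_i)+r).$$

Since $m$ varies by at most $dh^{p\wedge1}$ on $B$, monotonicity of $\psi$ gives $\|\hat m_\psi-m\|_\infty\le dh^{p\wedge1}+r$. Integrate this tail bound over $r$. ∎

The next lemma treats a single known score. It inverts local tests of sign type, an idea used for example by Dümbgen and Johns (2004).

**Lemma 2.** *Let $p<\infty$, $\varphi\in\Psi$ and $C_1(\log n/n)^{p/(2p+d)}\le r\le1$, with $C_1$ large. There is an estimator $\tilde m\in\mathcal H_p$ with the following property. If* (A2) *holds, $m\in\mathcal H_p$, and $\pm E_x\varphi(Y-m(x)\pm r)\ge c_0r/2$ for all $x$, then $\|\tilde m-m\|_\infty\le Cr$ with probability at least $1-n^{-2}$.*

**Proof.** Let $k=\lceil p\rceil-1$ and $L=4dk^2+1$. Take $h\asymp(\log n/n)^{1/(2p+d)}$ with $1/h$ a multiple of $L$. Let $\tilde m$ be the first $g$ in a dense sequence of $\mathcal H_p$ such that, for all cubes $B$ of the partition,

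$$\sum_{X_i\in B}\varphi(Y_i-g(X_i)-2r)<0<\sum_{X_i\in B}\varphi(Y_i-g(X_i)+2r).$$

If there is none, put $\tilde m=0$. By (4.1), with probability at least $1-n^{-2}$ these inequalities hold with $(m,r)$ in place of $(g,2r)$. On that event every $g$ within $r$ of $m$ qualifies. By monotonicity, $\tilde m-m$ cannot be at least $3r$ throughout a cube, nor at most $-3r$. So each cube contains a point where $|\tilde m-m|<3r$.

On a block of $L^d$ cubes, $\tilde m-m$ is within $Ch^p$ of a polynomial $\pi$ of degree at most $k$. Let $\|\pi\|$ be its maximum modulus on the block. By Markov's inequality for polynomials, $\pi$ varies by at most $2dk^2\|\pi\|/L\le\|\pi\|/2$ on each cube. Thus $\|\pi\|\le2(3r+Ch^p)$, which proves the lemma. ∎

The following is a version of defensive forecasting (Chernov and Vovk, 2009) with constraints on the forecast.

**Lemma 3.** *Let $(\xi_i,Z_i)$, $i\le n$, be independent copies of $(\xi,Z)$, where $Z$ takes finitely many values and has conditional law $G_\xi$. Let finitely many functions $v_j(\xi,z)\in[-1,1]$ be given, with weights $\pi_j>0$ of sum at most 1. Let $\mathcal Q(\xi)$ range measurably over finitely many nonempty closed convex sets of laws. There is an estimator $\hat F_\xi\in\mathcal Q(\xi)$ with the following property. If $G_\xi\in\mathcal Q(\xi)$ for all $\xi$, then*

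$$E\big(\hat F_\xi v_j(\xi,\cdot)\big)_+^2\le16\,n^{-1}\log(1/\pi_j)$$

*for each $j$ such that $G_\xi v_j(\xi,\cdot)\le0$ for all $\xi$. In the expectation, $\xi$ is independent of the sample.*

**Proof.** Start from $W_{0j}=\pi_j$. At step $i$, let $Q_i(\xi)$ be a measurably chosen minimizer of $\sum_jW_{i-1,j}(Qv_j(\xi,\cdot))_+^2$ over $Q\in\mathcal Q(\xi)$. Put

$$\mu_{ij}=Q_i(\xi_i)v_j(\xi_i,\cdot),\qquad V_{ij}=\tfrac18(\mu_{ij})_+\,[\mu_{ij}-v_j(\xi_i,Z_i)],\qquad W_{ij}=W_{i-1,j}(1+V_{ij}).$$

Note that $|V_{ij}|\le(\mu_{ij})_+/4\le\frac14$.

At the minimizer, the derivative of the criterion towards $G_{\xi_i}$ is nonnegative. This says that $\sum_jW_{i-1,j}V_{ij}$ has nonpositive mean given $\xi_i$ and the past. Hence $EW_{nj}\le1$, and so $E\log W_{nj}\le0$.

For $j$ as in the statement, the inequality $\log(1+V)\ge V-V^2$ gives $E\log(1+V_{ij})\ge E(\mu_{ij})_+^2/16$. Thus $\sum_iE(\mu_{ij})_+^2\le16\log(1/\pi_j)$. Take $\hat F=n^{-1}\sum_iQ_i$. The result follows by convexity, since the function $Q_i$ is independent of $\xi_i$. ∎

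Only the values of $\psi$ on $[-2,2]$ enter (A3) and $T_\psi$, so we may take $\psi$ constant on $(-\infty,-2]$ and on $[2,\infty)$. For dyadic $s=2^{-i}\in[1/n,1]$ put $\psi_s(u)=s\lceil\psi(s\lfloor u/s\rfloor)/s\rceil$. Then $\psi_s\in\Psi$ and

$$\psi(u-s)\le\psi_s(u)\le\psi(u)+s.\tag{4.2}$$

The function $\psi_s$ is determined by a nondecreasing sequence of $4/s+1$ terms with $2/s+1$ possible values. The set $\Phi_s$ of all these functions therefore has at most $2^{7/s}$ elements.

**Lemma 4.** *Let $\xi$ be a function of $X$, let $Z=\lceil nY\rceil/n$, and let the sets $\mathcal Q(\xi)\ni G_\xi$ be as in Lemma 3. Fix $D\ge1$. For each dyadic $s\in[1/n,1]$ and $\varphi\in\Phi_s$, let $\mathcal G(s,\varphi)$ be a finite, possibly empty, list of $[0,1]$-valued functions of $\xi$. There is a plug-in estimator with $\hat F_x\in\mathcal Q(\xi(x))$ such that, at an independent design point $X$,*

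$$P\{|\hat m_\psi(X)-m(X)|>Cs\}\le C\,\frac{s^{-1}+\log|\mathcal G(s,\psi_s)|}{ns^2}$$

*whenever* (A3) *holds and some $g\in\mathcal G(s,\psi_s)$ satisfies $\|g-m\|_\infty\le Ds$.*

**Proof.** Let $\Lambda=D+1+2/c_0$. For each $s$, $\varphi\in\Phi_s$ and $g\in\mathcal G(s,\varphi)$, use in Lemma 3 the two functions

$$v^+=\tfrac13[\varphi(z-g-\Lambda s)+s],\qquad v^-=\tfrac13[2s-\varphi(z-g+\Lambda s)],$$

each with weight $s/(4|\Phi_s||\mathcal G(s,\varphi)|)$. These weights sum to at most 1.

Take $\varphi=\psi_s$ and $g$ as in the statement. We bound the probability that the error exceeds $2\Lambda s$, and may assume $\Lambda s\le1$. By (4.2) and $0\le Z-Y\le s$,

$$3v^+(\xi,Z)\le\psi(Y-m(X)-2s/c_0)+2s,\qquad3v^-(\xi,Z)\le2s-\psi(Y-m(X)+2s/c_0).$$

By (A3), both have nonpositive mean given $X$, and hence given $\xi$.

If $\hat m_\psi>m+2\Lambda s$ at $x$, then $\hat F_x\psi(\cdot-g-(\Lambda+1)s)>0$, so $\hat F_xv^+\ge s/3$ by (4.2). If $\hat m_\psi<m-2\Lambda s$, then $\hat F_x\psi(\cdot-g+\Lambda s)\le0$, so $\hat F_xv^-\ge s/3$. Lemma 3 and Markov's inequality finish the proof. ∎

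The next lemma collects two standard testing bounds. The second is Assouad's; see Tsybakov (2009).

**Lemma 5.** (a) *Let $P_0,\dots,P_K$ have the same design. Suppose the conditional laws of $P_k$ and $P_0$ differ only for $x\in B_k$, where the $B_k$ are disjoint, and that $n\chi^2(P_k,P_0)\le\log(1+K)$. Then the total variation distance between $K^{-1}\sum_{k\ge1}P_k^n$ and $P_0^n$ is at most $\frac12$.*

(b) *Let $f_\omega=f_0+\sum_k\omega_kf_k$, where $\omega_k=\pm1$ and the $f_k$, $k\ge1$, are nonzero on disjoint sets. Suppose $n\chi^2(P_\omega,P_{\omega'})\le\log2$ whenever $\omega$ and $\omega'$ differ in one sign. Then for every estimator $\hat f$ and measurable $A\subset I$,*
$$\max_\omega E_\omega\int_A|\hat f-f_\omega|\ge\tfrac12\sum_{k\ge1}\int_A|f_k|.$$

**Proof.** (a) Let $L_k=dP_k^n/dP_0^n$. Disjointness gives $E_0L_kL_l=1$ for $k\ne l$, and $E_0L_k^2\le1+K$. The average of the $L_k$ therefore has variance at most 1, and the Cauchy–Schwarz inequality gives the claim.

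(b) Fix $x$ with $f_k(x)\ne0$, and let $\omega,\omega'$ differ only in the $k$th sign. The two absolute errors at $x$ sum to at least $2|f_k(x)|$. By the calculation in (a) with $K=1$, the two risks sum to at least $|f_k(x)|$. Average over $\omega$ and integrate. ∎

The last lemma shows that a plug-in estimator which is accurate for affine curves must reproduce a large family of relations among the conditional probabilities.

**Lemma 6.** *Fix a plug-in estimator, put $R=R(\infty,q)$, and let $N>d$. There are laws $P_u$, indexed by the measurable maps $u:I\to[-1,1]^N$ with $u_j(x)=x_j$ for $j\le d$, and an estimator $\hat u$, with the following properties. If $u$ and $u'$ differ only in the last component, then*

$$\chi^2(P_u,P_{u'})\le\tfrac14\int(u_N-u_N')^2.\tag{4.3}$$

*For $\lambda\in[-1,1]^N$ and 1-Lipschitz $\theta:[0,1]\to[-N,N]$, the following hold under $P_u$, with $C$ independent of $N$.*

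(a) *If $j\le d$ and $\lambda\cdot u(x)=\theta(x_j)$ for all $x$, then $E\|\lambda\cdot\hat u-\theta(x_j)\|_q\le CN^3R$.*

(b) *If $\lambda\cdot u(x)\le\theta(x_1)$ for all $x$, then $E\|(\lambda\cdot\hat u-\theta(x_1))_+\|_q\le CN^3R$.*

**Proof.** Put $\delta=1/(8N)$, $\gamma=1/(400N^2)$ and

$$S=\{\tfrac12\pm i\delta:1\le i\le2N\},\qquad O=[0,\tfrac18]\cup[\tfrac78,1].$$

Under $P_u$, the design is uniform and $F_x$ has

- mass $\frac14$ at each of $\gamma x_1$ and $1-\gamma x_1$;
- mass $(1+u_i(x)/2)/(8N)$ at each of $\frac12\pm2i\delta$, for $1\le i\le N$;
- mass $(1-u_i(x)/2)/(8N)$ at each of $\frac12\pm(2i-1)\delta$, for $1\le i\le N$.

Its mean is $\frac12$. Changing $u_N$ alters four masses, each at least $1/(16N)$, by $|u_N-u_N'|/(16N)$. This gives (4.3).

On $S\cup O$, let $e_i$ equal $4N$ at $\frac12\pm2i\delta$, $-4N$ at $\frac12\pm(2i-1)\delta$, and zero elsewhere. Let $e_0=1$ on $S$ and $e_0=-1$ on $O$. Then $F_xe_i=u_i(x)$ and $F_xe_0=0$. Let $\tilde F_x$ be the image of $\hat F_x$ under a nearest point map onto $S\cup O$, and put

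$$\hat u_i(x)=\tilde F_xe_i,\qquad\Delta(x)=\hat F_x\operatorname{dist}(\cdot,S\cup O).$$

*Step 1.* Let $\phi$ be $\frac12$-Lipschitz with $|\phi|\le1$, and let $\psi(v)=(v+\phi(v))/4$ on $[-2,2]$, extended by constants. Its slopes on $[-2,2]$ lie in $[\frac18,\frac38]$. For any law $G$ and $t\in[\frac14,\frac34]$,

$$\pm G\psi(\cdot-t)\le2\big(\pm(T_\psi(G)-t)\big)_+.\tag{4.4}$$

Consider the upper sign. If $T_\psi(G)<1$, continuity gives $G\psi(\cdot-T_\psi(G))\le0$, and the bound on the slopes applies. If $T_\psi(G)=1$, use $|G\psi(\cdot-t)|\le\frac12$. The lower sign is treated in the same way.

Let $m$ be affine with values in $[\frac14,\frac34]$, and suppose $F_x\psi(\cdot-m(x))=0$ for all $x$. Then (A3) holds, and (4.4) gives

$$E\|\hat F_x\psi(\cdot-m(x))\|_q\le2R.\tag{4.5}$$

Use this with $m=\frac12$, first for $\phi=0$ and then for $\phi(v)=\frac12\min\{1,\operatorname{dist}(v+\frac12,S\cup O)\}$. Subtraction gives $E\|\Delta\|_q\le32R$.

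*Step 2.* Fix $j\le d$ and let $m(x)=\frac12-\gamma x_j$. Let $f(t,y)$ be a function on $[0,1]\times(S\cup O)$ that is bounded by $6N$, is 2-Lipschitz in $t$, and is constant on $[0,1]\times O$. Define

$$\phi^f(y-\tfrac12+\gamma t)=\tfrac14\gamma f(t,y)-\gamma e_j(y).$$

This prescribes $\phi^f$ on finitely many intervals, on each of which it is $\frac12$-Lipschitz. The intervals are at least $\delta/2$ apart, and any two values differ by at most $11N\gamma\le\delta/4$. So $\phi^f$ extends to a function as in Step 1. Call its score $\psi^f$, and write $\psi^0$ when $f=0$. Since $F_xe_j=x_j$,

$$F_x\psi^f(\cdot-m(x))=\tfrac\gamma{16}F_xf(x_j,\cdot).\tag{4.6}$$

Since $\phi^f-\phi^0$ is 1-Lipschitz,

$$\big|\hat F_x(\psi^f-\psi^0)(\cdot-m(x))-\tfrac\gamma{16}\tilde F_xf(x_j,\cdot)\big|\le\Delta(x)/4.\tag{4.7}$$

If $F_xf(x_j,\cdot)=0$ for all $x$, then (4.5) applies to both $\psi^f$ and $\psi^0$. Hence (4.7) gives $E\|\tilde F_xf(x_j,\cdot)\|_q\le CN^2R$.

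*Step 3.* Let $j=1$, and suppose only that $F_xf(x_1,\cdot)\le0$ for all $x$. Put

$$\psi^*(v)=\tfrac12\psi^f(v)+\tfrac12\,1(v\ge\tfrac12).$$

Under $F_x$ we have $Y-m(x)\le\frac12$, with equality with probability $\frac14$. By (4.6), for $0<s\le1$,

$$E_x\psi^*(Y-m(x)-s)\le-\frac s{16},\qquad E_x\psi^*(Y-m(x)+s)\ge\frac s{16}-\frac{3N\gamma}{16}+\frac18\ge\frac s{16}.$$

So $P_u\in\mathcal P(\psi^*,\infty)$, with curve $m$. Since $\psi^*\ge\psi^f/2$, we have $\hat m_{\psi^f}\le\hat m_{\psi^*}$, and therefore $E\|(\hat m_{\psi^f}-m)_+\|_q\le R$. Combining (4.4) for $\psi^f$, (4.5) for $\psi^0$, and (4.7), we obtain $E\|(\tilde F_xf(x_1,\cdot))_+\|_q\le CN^2R$.

*Step 4.* Take $f(t,y)=\sum_{i=1}^N\lambda_ie_i(y)-\theta(t)(1+e_0(y))$. It satisfies the conditions of Step 2, and

$$F_xf(x_j,\cdot)=\lambda\cdot u(x)-\theta(x_j),\qquad\lambda\cdot\hat u(x)-\theta(x_j)=\tilde F_xf(x_j,\cdot)+\theta(x_j)\,\tilde F_xe_0.$$

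Step 2, applied to $e_0$, bounds the expected norm of the last term by $CN^3R$. Now (a) follows from Step 2 and (b) from Step 3. ∎
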